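# The Complexity of Discarding Tests for Polyhedral Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A branch-and-bound method for vector optimization discards a subproblem if its lower bound set misses the search region of the $n$ points found so far. For the nonnegative orthant in $\mathbb R^m$, local upper bounds decide this in time about $n^{\lfloor m/2\rfloor}$. For other polyhedral cones, a finite local upper bound set need not exist. We fix $m\ge5$, a rational pointed solid polyhedral cone, and finitely many integer weight vectors, none of which is a linear combination of four facet normals. For integer data and lower bound sets given by these weighted sums, we decide the test in time $n^{m-3}$, up to factors polylogarithmic in $n$ and the magnitude of the data. Under the Strong Exponential Time Hypothesis this exponent is optimal: for every $\varepsilon>0$, some such cone and weight admit no $O(n^{m-3-\varepsilon})$ algorithm. Both bounds carry over to maximizing such a weighted sum over a local upper bound set. The conditional lower bound also holds for the hypervolume indicator.

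*Keywords:* multiobjective optimization, local upper bound, polyhedral ordering cone, discarding test, fine-grained complexity

*MSC:* 90C29, 90C60, 68U05

## 1. Introduction

This paper asks how much time the basic step of a multiobjective branch-and-bound method takes when the order comes from a polyhedral cone, no matter how the search region is stored.

With one objective, that step compares a lower bound with the best known value. With $m$ objectives and an ordering cone $C$, the best known value becomes a set $N$ of $n$ incomparable points. The lower bound becomes a set $L$, typically obtained by minimizing weighted sums over a relaxation. The subproblem can be discarded if all points of $L$ in the region of interest lie in $N+C$, see [8, 16]. For $C=\mathbb R^m_+$, it suffices to inspect the local upper bounds of $N$ [15]. There are $O(n^{\lfloor m/2\rfloor})$ of them, and they can be listed in that time up to logarithmic factors [3, 14].

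General ordering cones have recently received algorithmic attention [17, 18]. Eichfelder and Ulus [9] extended local upper bounds to them, see also [7] for further existence results. They recovered the classical theory for simplicial cones, that is, cones with $m$ facets. They also showed that with more facets a finite local upper bound set may not exist. This leaves open whether the difficulty lies in the definition or in the task: some other structure might make the test as cheap as it is for the orthant.

Two standard methods apply to a cone with $p$ facets. Passing to $p$ objectives gives the exponent $\lfloor p/2\rfloor$, and constructing a hyperplane arrangement on the boundary of $L$ gives $m-1$. We know of no better general bound. Conditional lower bounds for the orthant were obtained, in the language of empty anchored boxes, in [12].

We call a weight nondegenerate if it is not a linear combination of four facet normals of $C$. For $m\ge5$, this excludes only finitely many proper subspaces. For fixed rational cones, integer data and nondegenerate weights, we prove the following.

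- The test can be decided in time $n^{m-3}$ up to polylogarithmic factors (Theorem 3.5). For some cones this is faster than writing down any description of the search region as a union of convex sets (Example 3.7).
- Under the Strong Exponential Time Hypothesis (SETH), no smaller exponent works for all cones in $\mathbb R^m$ (Theorem 4.4).

Under SETH the worst-case exponent is therefore exactly $m-3$. For $m\ge7$, no substitute for local upper bounds can then restore the bound known for the orthant. The lower bound extends to the cone-based hypervolume indicator [10], whose exponent for simplicial cones is at most $m/3$ by Chan's algorithm [5].

The algorithm rests on a geometric observation. A vertex of the uncovered part of a hyperplane is defined by $m-1$ constraints, but two of them can be recovered from the others by range queries. The lower bound uses three dimensions to turn translates of one cone into thin slabs of arbitrarily many directions in the other $m-3$ dimensions.

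To encode satisfiability by such slabs we use an arithmetic lemma, for which we claim no priority. Its simplest case concerns the detection of arithmetic progressions. That problem is studied in [19], and Fischer [11] used it as a source of hardness for geometric problems after the refutation of the 3SUM hypothesis [1]. Chinese remainder encodings appear in [6]. The idea of keeping many linear combinations in a small range comes from interference alignment [4].

Section 2 fixes the setting. Section 3 contains the algorithm and Section 4 the lower bound. Section 5 treats enclosures and the hypervolume.

## 2. Basic definitions and preliminaries

We write $[k]:=\{1,\dots,k\}$ and regard normals and weights as linear functionals.

### 2.1. Cones and search regions

**Assumption 2.1.** *Let $m\ge5$. The cone $C=\{y\in\mathbb R^m\mid \forall a\in\mathcal A: a(y)\ge0\}$ is pointed and solid, and $\mathcal A$ is a finite irredundant set of functionals with integer coefficients.*

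Two distinct functionals $a,b\in\mathcal A$ are *adjacent* if there is a point of $C$ at which $a$ and $b$ vanish and all other elements of $\mathcal A$ are positive.

**Lemma 2.2.** *There is $\kappa\ge1$ with the following property. If $a,b\in\mathcal A$ are distinct, $y\in C$ and $a(y)=0$, then $b'(y)\le\kappa\,b(y)$ for some $b'$ adjacent to $a$.*

*Proof.* Every $(m-2)$-dimensional face of $C$ lies in exactly two facets. Hence, within $\ker a$, the facet $C\cap\ker a$ is described by the functionals adjacent to $a$. By Farkas' lemma, $b$ is a nonnegative combination of them on $\ker a$. Some coefficient is positive, since $b$ is not a multiple of $a$. As there are finitely many pairs $(a,b)$, the claim follows. □

We recall the notions of [9, Definition 3.5]. Let $B:=(\{\underline y\}+C)\cap(\{\overline y\}-C)$ have nonempty interior. Let $N\subseteq\operatorname{int}(B)$ be finite and *stable*, that is, $z-z'\notin C$ for distinct $z,z'\in N$. The *search region* is the open set
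$$s(N,C):=\operatorname{int}(B)\setminus(N+C).$$
A set $U\subseteq B$ is a *local upper bound set* if $s(N,C)$ is the union of the zones $c(u):=\operatorname{int}(B)\cap(\{u\}-\operatorname{int}(C))$, $u\in U$, and no zone contains another. Such a set exists, and its zones are nonempty [9, Theorem 3.16, Lemma 3.10].

### 2.2. Problem definition and computational tools

**Definition 2.3.** A *weight* is a nonzero functional with integer coefficients that is nonnegative on $C$. It is *nondegenerate* if it is not in the linear span of any four elements of $\mathcal A$.

**Definition 2.4.** Fix $C$ and pairwise nonparallel weights $\lambda^1,\dots,\lambda^r$. An instance of the *discarding test* consists of $\underline y,\overline y\in\mathbb Z^m$, a stable set $N\subseteq\mathbb Z^m\cap\operatorname{int}(B)$ of $n\ge1$ points, and $\beta\in\mathbb Z^r$. The question is whether
$$L\cap s(N,C)=\emptyset,\qquad\text{where } L:=\{y\in\mathbb R^m\mid\forall k\in[r]:\lambda^k(y)\ge\beta_k\}.$$

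Let $M\ge2$ bound the absolute values of the input numbers. The notation $\tilde O(\cdot)$ hides a power of $\log(nM)$. This power and all constants may depend on the cone and the weights. Algorithms are deterministic and run on a random access machine.

We use range trees [2, Chapter 5] in the following form. Given $n$ points with assigned values in a space of fixed dimension, after $n\log^{O(1)}n$ preprocessing steps one can find the least value among the points strictly below a query point, in all coordinates, in $\log^{O(1)}n$ steps.

SETH, which goes back to [13], states that for every $c<1$ there is $k$ such that satisfiability of $k$-CNF formulas with $v$ variables cannot be decided in time $2^{cv}v^{O(1)}$.

## 3. An algorithm for the discarding test

### 3.1. Reduction to a hyperplane in general position

If $\underline y\in L$, then $B\subseteq L$. The answer is then negative, because $s(N,C)$ contains all points of $\operatorname{int}(B)$ close to $\underline y$. Otherwise we can restrict attention to the facets of $L$.

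**Lemma 3.1.** *Let $\underline y\notin L$. Then $L\cap s(N,C)\ne\emptyset$ if and only if there are $k\in[r]$ and $y\in s(N,C)$ with $\lambda^k(y)=\beta_k$ and $\lambda^l(y)>\beta_l$ for all $l\ne k$.*

*Proof.* Sufficiency is clear. If $L\cap s(N,C)\neq\emptyset$, a small step in a direction from $\operatorname{int}(C)$ shows that the open set $\operatorname{int}(L)\cap s(N,C)$ is nonempty. For $y'$ in this set, let $y$ be the last point of $L$ on the segment from $y'$ to $\underline y$. Then $y\in\operatorname{int}(B)$ and $y'-y\in C$, so $y\in s(N,C)$. At least one inequality of $L$ is tight at $y$. The points $y'$ for which two are tight lie in finitely many hyperplanes and can be avoided. □

It thus suffices to decide $r$ systems of the form
$$\lambda(y)=\beta,\qquad c(y)<\gamma_c\ \ (c\in\mathcal D),\qquad y\notin N+C. \tag{H}$$
Here $\lambda$ is one of the weights, and $\mathcal D$ is a fixed finite set describing the box and the other weights. The numbers $\beta$ and $\gamma_c$ are integers. With such data we associate the compact set
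$$X:=\{y\in\mathbb R^m\mid\lambda(y)=\beta,\ \forall c\in\mathcal D: c(y)\le\gamma_c\}\setminus(N+\operatorname{int}(C)).$$

**Definition 3.2.** A point $x\in X$ is *regular* if there is a basis $\lambda,f^1,\dots,f^{m-1}$ of the dual space in which every index $i$ is of one of two kinds.

- For a *boundary index*, $f^i\in\mathcal D$ and $f^i(x)=\gamma_{f^i}$.
- For a *point index*, $f^i\in\mathcal A$, and there is $z^i\in N$ with $f^i(x)=f^i(z^i)$ such that all *slacks*
$$\sigma_i(b):=b(x-z^i),\qquad b\in\mathcal A\setminus\{f^i\},$$
are positive.

A perturbation guarantees regular points. Stability of $N$ is not needed in the rest of this section.

**Lemma 3.3.** *In time $\tilde O(n)$, the data of* (H) *can be replaced by integers of absolute value $(nM)^{O(1)}$ such that the following holds for the new set $X$. If the original system is infeasible, then $X=\emptyset$. Otherwise $X$ contains a regular point.*

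*Proof.* There is a constant $\mu>0$ such that a feasible system (H) has a solution $y$ with $c(y)\le\gamma_c-\mu$ for all $c$ and with $\min_{a\in\mathcal A}a(y-z)\le-\mu$ for all $z\in N$. To see this, fix for each $z$ an inequality $a(y)<a(z)$ satisfied by a given solution, and maximize the common margin of all strict inequalities. The optimal value of this linear program is positive and has bounded denominator.

Every minimal linear dependence among elements of $\mathcal A\cup\mathcal D\cup\{\lambda\}$, repetitions allowed, can be written with integer coefficients bounded by a constant. Let $\Phi$ be the finite set of nonzero combinations of at most $m+1$ elements of $\mathcal A$ with such coefficients. Fix $e\in\mathbb Z^m\cap\operatorname{int}(C)$ with $\phi(e)\ne0$ for all $\phi\in\Phi$.

Let $D$ be a sufficiently large constant multiple of $n^m$, and put
$$T:=D^{m+3},\qquad \omega_l:=\sum_{j=0}^m l^jD^{j+1}\quad(l\in[n]).$$
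Replace the $l$-th point $z$ of $N$ by $Tz-\omega_le$, replace $\beta$ by $T\beta$, and replace $\gamma_c$ by $T\gamma_c-1$. We have $1\le\omega_la(e)\le\mu T$ for all $a\in\mathcal A$. Hence a solution $y$ with margin $\mu$ gives $Ty\in X$. Conversely, every $x\in X$ gives the solution $x/T$.

Suppose that $X\neq\emptyset$, and let $x\in X$ have maximal Euclidean norm. Let $V$ be the span of $\lambda$ and the elements of $\mathcal D$ that are tight at $x$. Let $Z$ be the set of new points $z$ with $x\in\{z\}+C$. For $z\in Z$, the set $\mathcal A_z:=\{a\in\mathcal A\mid a(x)=a(z)\}$ is nonempty.

We claim that the sum of $V$ and the spaces $\operatorname{span}\mathcal A_z$, $z\in Z$, is direct. Otherwise, choose a basis of each space from its generators, and take a minimal dependence in the combined list. Grouping its terms gives
$$\phi_0+\sum_{l\in I}\phi_l=0,\qquad 1\le|I|\le m+1,$$
where $\phi_0\in V$ and $\phi_l\in\Phi$ belongs to the $l$-th point. Evaluating at $x$ yields, with a bounded integer $\alpha$,
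$$\alpha+\sum_{j=0}^mD^{j+1}\sum_{l\in I}\phi_l(e)\,l^j\equiv0\pmod T.$$
The number $\alpha$ and the inner sums are smaller than $D/2$ in absolute value, so they all vanish. By the Vandermonde determinant, $\phi_l(e)=0$ for $l\in I$. This contradicts the choice of $e$.

Now pick one $a_z\in\mathcal A_z$ for each $z\in Z$. If $V$ and all $a_z$ vanished on some $v\ne0$, then $x\pm tv\in X$ for small $t>0$, contrary to the choice of $x$. Thus they span the dual space. By directness, each $\mathcal A_z$ has rank one and is therefore a singleton. Hence $x$ is regular. □

### 3.2. Recovering two constraints

A regular point can involve $m-1$ points of $N$. The next lemma shows that one of them need not be guessed if the location of $x$ is known accurately enough. The *variation* of a functional on a compact set is its maximum minus its minimum.

**Lemma 3.4.** *Let $i$ be a point index of a regular point $x$, and put $a:=f^i$. Let $R$ be a polytope containing $x$. For $b\in\mathcal A\setminus\{a\}$, let $\tilde b:=b-\mu_ba$ with $\mu_b\ge0$, and suppose that the variation of $\tilde b$ on $R$ is less than $\sigma_i(b)$. Then*
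$$a(x)=\min\Big\{a(z)\ \Big|\ z\in N,\ \forall b\in\mathcal A\setminus\{a\}:\ \tilde b(z)<\min_{y\in R}\tilde b(y)\Big\}. \tag{1}$$

*Proof.* The point $z^i$ is feasible in (1), since $\tilde b(x-z^i)=\sigma_i(b)$. If a feasible $z$ had $a(z)<a(x)$, then $b(x-z)=\tilde b(x-z)+\mu_ba(x-z)>0$ for all $b\neq a$. This would give $x\in N+\operatorname{int}(C)$, a contradiction. □

For fixed $a$ and $(\mu_b)$, the right-hand side of (1) is a range tree query.

**Theorem 3.5.** *Let Assumption 2.1 hold and let all weights be nondegenerate. Then the discarding test can be decided in time $\tilde O(n^{m-3})$.*

*Proof.* By Lemmata 3.1 and 3.3, it suffices to generate, within this time, a list of candidates containing every regular point. Whether a candidate lies in $X$ is decided by one query on the points $(a(z))_{a\in\mathcal A}$, $z\in N$.

There are $O(1)$ regular points without a point index. Let $x$ be any other regular point. We show how it is reconstructed.

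*Step 1: two small slacks.* Let $\rho_1$ be the least slack $\sigma_i(b)$ over all point indices $i$ and all $b$ adjacent to $f^i$. After renumbering, $\rho_1=\sigma_1(b^1)$. By Lemma 2.2,
$$\text{every slack is at least }\rho_1/\kappa. \tag{2}$$
Call a pair $(l,b)$ of a point index and an element of $\mathcal A$ *useful* in either of two cases:

- $l=1$ and $f^1,b^1,b$ are linearly independent;
- $l\neq1$ and $f^1,b^1,f^l,b$ are linearly independent.

Useful pairs exist, since $\mathcal A$ has rank $m$. Let $(l,b^2)$ be a useful pair with least slack, and put $\rho_2:=\sigma_l(b^2)$.

*Step 2: two omitted indices.* By nondegeneracy, the set $\{\lambda,f^1,f^l,b^1,b^2\}$ is linearly independent. Extend it to a basis by further functionals $f^k$. Exactly two indices $i,j\notin\{1,l\}$ are omitted, and $m-3$ indices are kept.

Let $E$ be the plane on which $\lambda$ and all kept $f^k$ vanish. Both $(b^1,b^2)$ and $(f^i,f^j)$ are coordinates on $E$. Take $v\in E\setminus\{0\}$ with $b^1(v)=0$, and name the omitted indices so that $f^j(v)\ne0$. Then $(b^1,f^j)$ are also coordinates on $E$, and
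$$f^j\notin\operatorname{span}\{f^1,b^1\}. \tag{3}$$

*Step 3: a parallelogram.* Let $\eta>0$ be a small rational constant. Choose integer powers $t_1,t_2$ of $1+\eta$ with $t_1\le\rho_1\le(1+\eta)t_1$ and $t_2\le\rho_2\le(1+\eta)t_2$. The parallelogram
$$R:=\{y\in\{x\}+E\mid t_1\le b^1(y-z^1)\le(1+\eta)t_1,\ \ t_2\le b^2(y-z^l)\le(1+\eta)t_2\}$$
contains $x$. By (2), its diameter is $O(\eta\rho_2)$. Only finitely many bases can occur, so the constants here and below depend only on the fixed functionals. Hence one choice of $\eta$ will serve all instances.

*Step 4: the value $f^j(x)$.* For a boundary index $j$ this value is part of the data. Let $j$ be a point index and $b\in\mathcal A\setminus\{f^j\}$.

If $b\notin\operatorname{span}\{f^1,b^1,f^j\}$, then $(j,b)$ is useful by (3), so $\sigma_j(b)\ge\rho_2$. Put $\mu_b:=0$. The variation of $b$ on $R$ is $O(\eta\rho_2)$.

Otherwise write $b=\alpha f^1+\alpha'b^1+\mu_bf^j$. Since $f^1$ and $b^1$ are adjacent, there is $g\in C$ with $f^1(g)=b^1(g)=0$ and $f^j(g)>0$. From $b(g)\ge0$ we get $\mu_b\ge0$. As $f^1$ is constant on $R$, the variation of $b-\mu_bf^j$ on $R$ is at most $|\alpha'|\eta\rho_1$.

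For small $\eta$, the variation is less than $\sigma_j(b)$ in both cases, where the second case uses (2). Lemma 3.4 now yields $f^j(x)$.

*Step 5: the value $f^i(x)$.* The segment $R':=\{y\in R\mid f^j(y)=f^j(x)\}$ has length $O(\eta\rho_1)$, because $(b^1,f^j)$ are coordinates on $E$. If $i$ is a point index, then by (2) Lemma 3.4 applies to $R'$ with all $\mu_b=0$ and yields $f^i(x)$. If $i$ is a boundary index, the value is known. This determines $x$.

*Step 6: enumeration.* The reconstruction uses only the following information:

- the $m-3$ kept constraints with their points of $N$, which determine the plane $\{x\}+E$;
- the roles $1$ and $l$, the functionals $b^1,b^2,f^i,f^j$, and the kinds of $i$ and $j$;
- the numbers $t_1$ and $t_2$.

There are $O(n^{m-3})$ choices for the first item and $O(1)$ for the second. The coordinates of $x$ have bounded denominators, so every slack lies between a positive constant and $(nM)^{O(1)}$. This leaves $O(\log^2(nM))$ choices for the third item.

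We run Steps 3–5 for all choices and skip those for which a step is undefined. Each choice needs $O(1)$ arithmetic operations and at most two queries. Only $O(1)$ different range trees occur. □

**Remark 3.6.** Suppose that the weights are positive on $C\setminus\{0\}$ but possibly degenerate. Then $\lambda,f^1,b^1$ are still independent, so one index can be omitted and recovered as in Step 5. This gives the running time $\tilde O(n^{m-2})$.

The next example shows that Theorem 3.5 cannot be obtained by listing convex search zones of any shape.

**Example 3.7.** Write a point of $\mathbb R^m$ as $(q,y_5,\dots,y_m)$, where $q$ is a polynomial of degree at most three in $\tau$. Let $\mathcal A$ consist of the $m-2$ pairs
$$\{q(1),q(2)\},\qquad\{q(3),q(4)\},\qquad\{q(j)+y_j,\ q(j)-y_j\}\quad(5\le j\le m).$$
Let $g^1,\dots,g^{m-2}$ be the polynomials $(\tau-1)(\tau-2)$, $(\tau-3)(\tau-4)$ and $(\tau-j)^2$, and let $e$ be the polynomial $1$, all with zero $y$-part. Exactly the $i$-th pair vanishes at $g^i\in C$.

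Let $v^1,v^2$ be the polynomials with values $(1,-1,0,0)$ and $(0,0,1,-1)$ at $1,\dots,4$, and let $v^{j-2}$ be the unit vector of $y_j$. The $i$-th pair takes the values $\pm1$ on $v^i$ and vanishes on $v^l$ for $l>i$. For $t\in[1,k]^{m-2}$, $i\in[m-2]$ and $\nu\in[k-1]$, put
$$x(t):=\sum_it_iD^iv^i,\qquad z^{i,\nu}:=D^i\big((\nu+\tfrac12)v^i-\tfrac14e\big)-\Lambda g^i.$$
On $x(t)-z^{i,\nu}$, the $i$-th pair takes the values
$$D^i\big(\pm(t_i-\nu-\tfrac12)+\tfrac14+O(k/D)\big).$$
Choose $D$ so large that the error term is below $1/4$ in absolute value. Then choose $\Lambda$ so large that all other functionals are positive on these differences.

Let $N$ consist of the minimal points among the $z^{i,\nu}$, and take a large box. Then $x(t)\in s(N,C)$ for integer $t$, whereas the segment between two such points meets $N+C$. So $|N|\le(m-2)k$, but $s(N,C)$ is not a union of fewer than $k^{m-2}$ convex sets.

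## 4. A matching conditional lower bound

Throughout this section, $d:=m-3\ge2$.

### 4.1. Polynomials with prescribed lists of values

**Lemma 4.1.** *For $k\ge3$ and $\eta>0$ there are an integer $K\ge\max\{3,d\}$ and a number $\delta\in(0,1/2)$ with $1/\delta\in\mathbb Z$ such that the following holds. Given a $k$-CNF formula $\varphi$ with $v$ variables, one can compute in time $2^{(1+\eta)v/d}v^{O(1)}$ an integer $G=O(2^{(1+\eta)v/d})$ and sets $S_1,\dots,S_K\subseteq\mathbb Z\cap[-G,G]$ with two properties.*

*(a) If $\varphi$ is satisfiable, some real polynomial $g$ of degree less than $d$ has $g(\theta)\in S_\theta$ for all $\theta\in[K]$.*

*(b) If some real polynomial $g$ of degree less than $d$ has $\operatorname{dist}(g(\theta),S_\theta)\le\delta$ for all $\theta\in[K]$, then $\varphi$ is satisfiable.*

*Proof.* Choose an integer $t$, and then an integer $b$, so large that
$$(t+kd)(b+1)\le(1+\eta)tb,\qquad 2^b\ge d,$$
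and the interval $(2^b,2^{b+1})$ contains $dt$ distinct primes $q_{ji}$, $j\in[d]$, $i\in[t]$. Put
$$K:=2^{k(b+1)},\qquad P:=2^{t(b+1)},\qquad Q:=2dK^{d-1}P+1.$$
Then $\log_2Q\le(t+kd)(b+1)$. With $r:=\lceil v/(dtb)\rceil$, the integer $G:=(Q^r-1)/2$ has the required size. Every integer $\gamma\in[-G,G]$ has a unique expansion $\gamma=\sum_{l=0}^{r-1}\gamma_lQ^l$ with integer digits $|\gamma_l|\le(Q-1)/2$.

Add dummy variables, and split the variables into blocks of size $b$ indexed by $(l,j,i)$, where $0\le l<r$, $j\in[d]$ and $i\in[t]$. A pair $(\theta,\gamma)$ defines a partial assignment as follows. Whenever $\theta\equiv j\pmod{q_{ji}}$, each block $(l,j,i)$ receives the last $b$ binary digits of the least nonnegative residue of $\gamma_l$ modulo $q_{ji}$.

Let $S_\theta$ consist of those $\gamma$ for which this partial assignment falsifies no clause. For $\theta\le d$, require in addition that all digits of $\gamma$ lie in $[0,P)$. These sets can be computed in the stated time.

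Let $\ell_1,\dots,\ell_d$ be the Lagrange polynomials for the nodes $1,\dots,d$. They take integer values on $\mathbb Z$, and $|\ell_j(\theta)|\le K^{d-1}$ on $[K]$. For integers $y_{lj}\in[0,P)$, consider
$$g=\sum_{l=0}^{r-1}Q^lg_l,\qquad g_l:=\sum_{j=1}^dy_{lj}\ell_j. \tag{4}$$
Let $\alpha$ be the assignment that gives block $(l,j,i)$ the last $b$ binary digits of the residue of $y_{lj}$ modulo $q_{ji}$. By the Chinese remainder theorem, every assignment arises in this way.

For $\theta\in[K]$ we have $|g_l(\theta)|\le(Q-1)/2$, so the numbers $g_l(\theta)$ are the digits of $g(\theta)$. The polynomial $(d-1)!\,g_l$ has integer coefficients, and $q_{ji}>d$. Hence $\theta\equiv j$ implies $g_l(\theta)\equiv y_{lj}$ modulo $q_{ji}$. The partial assignment of $(\theta,g(\theta))$ is thus a restriction of $\alpha$. This proves (a).

Conversely, suppose that $g(\theta)\in S_\theta$ for all $\theta$. The digit condition for $\theta\le d$ shows that $g$ has the form (4). A clause involves at most $k$ pairs $(j,i)$. By the Chinese remainder theorem, some $\theta\in[K]$ satisfies $\theta\equiv j\pmod{q_{ji}}$ for all of them. The pair $(\theta,g(\theta))$ then assigns all variables of the clause, so $\alpha$ satisfies it.

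For (b), choose $\delta$ with $(dK^{d-1}+1)\delta<1$. Let $\hat g$ interpolate the integers nearest to $g(1),\dots,g(d)$. Then $\hat g(\theta)$ is an integer at distance less than one from $S_\theta$. Hence $\hat g(\theta)\in S_\theta$ for all $\theta$, and the preceding paragraph applies. □

### 4.2. The ordering cones

Identify $\mathbb R^m$, through coefficients, with the space of pairs $(h,g)$ of polynomials in $\tau$ with $\deg h\le2$ and $\deg g<d$. Numbers stand for constant polynomials. For $K\ge\max\{3,d\}$, define
$$C_K:=\{(h,g)\mid\forall\theta\in[K]:\ |g(\theta)|\le h(\theta)\}.$$

**Lemma 4.2.** *The cone $C_K$ satisfies Assumption 2.1. There are positive integers $w_1,\dots,w_K$ such that $\lambda(h,g):=\sum_\theta w_\theta h(\theta)$ is a nondegenerate weight.*

*Proof.* The cone is pointed since $K\ge\max\{3,d\}$, and $(1,0)$ is an interior point. At $(1+(\tau-\theta)^2,\mp1)$, the functional $h(\theta)\pm g(\theta)$ vanishes and all others are positive. So the description is irredundant.

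Let $W$ be the three-dimensional space of functionals that depend only on $h$. Suppose that the span of four elements of $\mathcal A$ contains $W$. Then their $g$-parts have rank at most one. As $d\ge2$, they all belong to the same $\theta$, so their span has dimension at most two, a contradiction. The degenerate elements of $W$ therefore lie in finitely many proper subspaces of $W$. Since the evaluations $h(\theta)$ span $W$, some positive integer combination of them avoids these subspaces. □

Take the data of Lemma 4.1, let $C:=C_K$, and put
$$w:=\sum_\theta w_\theta,\quad R:=2G+2,\quad\Lambda:=2R(w+1),\quad\overline y:=(R,0),\quad\underline y:=(-\Lambda K^2-R,0).$$
Let $\Gamma_\theta:=\{\gamma\in\mathbb Z\mid|\gamma|<R\}\setminus2S_\theta$. This set contains all odd integers in $[-R,R]$. Define
$$N:=\{(-\Lambda(\tau-\theta)^2,\gamma)\mid\theta\in[K],\ \gamma\in\Gamma_\theta\}.$$
For use in Section 5, we also define
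$$N_\theta:=\{(1-\delta-\Lambda(\tau-\theta)^2,\gamma)\mid\gamma\in2S_\theta\}.$$
The quadratic term makes a point with parameter $\theta$ act only through the inequality at $\theta$.

**Lemma 4.3.** *The following hold.*

*(a) The set $N\cup N_1\cup\dots\cup N_K$ is stable and lies in $\operatorname{int}(B)$.*

*(b) If $g$ is as in Lemma 4.1(a) and $0\le c<1$, then $(c,2g)\in s(N,C)$.*

*(c) If $(h,g)\in s(N,C)$ and $\lambda(h,g)\ge0$, then $h(\theta)<1$ for all $\theta\in[K]$. If, in addition, $h(\theta)\ge1-\delta$ for all $\theta\in[K]$, then $\varphi$ is satisfiable.*

*Proof.* (a) The inclusion follows from $|\gamma|\le R-1$ for points of $N$ and $|\gamma|\le R-2$ for the others. Let $z\ne z'$ have parameters $(\theta,\gamma)$ and $(\theta',\gamma')$, and write $z-z'=(h,g)$. If $\theta\ne\theta'$, then $h(\theta')\le1-\Lambda<0$. If $\theta=\theta'$, then $h(\theta)<1\le|\gamma-\gamma'|=|g(\theta)|$. In both cases $z-z'\notin C$.

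(b) The point lies in $\operatorname{int}(B)$, and $|2g(\theta)-\gamma|\ge1>c$ for all $\theta$ and all $\gamma\in\Gamma_\theta$.

(c) For $\tau\in[K]$ we have $|g(\tau)|+h(\tau)<R$. Together with $\lambda(h,g)\ge0$, this gives $h(\tau)\ge-wR$. Thus, for $\tau\in[K]\setminus\{\theta\}$ and $\gamma\in\Gamma_\theta$,
$$|g(\tau)-\gamma|\le2R-h(\tau)\le h(\tau)+\Lambda(\tau-\theta)^2.$$
Since $(h,g)\notin N+C$, the corresponding inequality at $\tau=\theta$ must fail. Therefore
$$h(\theta)<\operatorname{dist}(g(\theta),\Gamma_\theta). \tag{5}$$
If $h(\theta)\ge0$, then $|g(\theta)|<R$, and the distance in (5) is at most one. This proves the first claim.

Now let $h(\theta)\ge1-\delta$, and let $\gamma$ be an integer nearest to $g(\theta)$. Then $|\gamma|<R$, and $\gamma\notin\Gamma_\theta$ by (5). Hence $\gamma\in2S_\theta$ and $\gamma\pm1\in\Gamma_\theta$. Applying (5) again gives $|g(\theta)-\gamma|<\delta$. If this holds for all $\theta$, Lemma 4.1(b) applies to $g/2$. □

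**Theorem 4.4.** *Assume SETH. For every $m\ge5$ and $\varepsilon>0$, there are a cone $C_K\subseteq\mathbb R^m$ and a single nondegenerate weight $\lambda$ for which the discarding test cannot be decided in time $O(n^{m-3-\varepsilon})$, even on instances with $M=O(n)$.*

*Proof.* We may assume $\varepsilon<1$. Choose $\eta>0$ with $c:=(1+\eta)(d-\varepsilon)/d<1$. Let $k\ge3$ be given by SETH for this $c$, and use the construction above. We claim that
$$\varphi\text{ is satisfiable}\iff\exists y\in s(N,C):\ \lambda(y)\ge w-\delta. \tag{6}$$
The forward implication is Lemma 4.3(b). For the converse, let $y=(h,g)$. By Lemma 4.3(c), all terms of
$$\sum_\theta w_\theta(1-h(\theta))\le\delta$$
are positive. Hence $h(\theta)\ge1-\delta$ for all $\theta$, and $\varphi$ is satisfiable.

After scaling by $1/\delta$, the right-hand side of (6) is decided by a discarding test with integer data. It has $KR\le n\le2KR$ and $M=O(R)$. An $O(n^{d-\varepsilon})$ algorithm would decide $\varphi$ in time $2^{cv}v^{O(1)}$. This includes the construction, since $d-\varepsilon>1$, and contradicts the choice of $k$. □

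In particular, Theorem 4.4 bounds from below the combined time for building any representation of the search region and performing one test with it.

## 5. Application to enclosures and the hypervolume

Let $U$ be a local upper bound set, let $\lambda$ be a weight, and put $\lambda^*:=\sup_{u\in U}\lambda(u)$. Suppose that the halfspace $L=\{y\mid\lambda(y)\ge\beta\}$, with $\beta\le\lambda^*$, serves as lower bound set. The width of the enclosure $L\cap(\operatorname{cl}(U)-C)$ in a direction $k^0\in\operatorname{int}(C)$ is the supremum of all $t\ge 0$ for which it contains two points $y$ and $y+tk^0$ [9, Definition 4.3]. This width equals $(\lambda^*-\beta)/\lambda(k^0)$. It can be computed exactly even if $U$ is infinite.

**Corollary 5.1.** *Under Assumption 2.1, for integer data and a nondegenerate weight, $\lambda^*$ can be computed in time $\tilde O(n^{m-3})$. Under SETH, for the cone and weight of Theorem 4.4, it cannot be computed in time $O(n^{m-3-\varepsilon})$.*

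*Proof.* We have $s(N,C)\subseteq U-C$, and every $u\in U$ lies in the closure of its nonempty zone. Hence $\lambda^*$ is the supremum of $\lambda$ on $s(N,C)$. As this set is open, it meets $\{y\mid\lambda(y)\ge\beta\}$ exactly if $\lambda^*>\beta$. This gives the lower bound.

The search region is a finite union of bounded open polyhedra with normals in $\pm\mathcal A$ and integer right-hand sides. Thus $\lambda^*$ is a multiple of $1/D$ for a fixed integer $D$, and $|\lambda^*|=O(M)$. After scaling by $D$, bisection finds it with $O(\log M)$ tests. □

The *hypervolume* of $N$ is $\operatorname{hv}(N):=\operatorname{vol}(B\cap(N+C))$. For a simplicial cone, a linear transformation and the algorithm of [5] compute it in time $\tilde O(n^{m/3})$. Under SETH, this bound fails for general polyhedral cones in every dimension $m\ge5$.

**Theorem 5.2.** *Assume SETH, and let $m\ge5$ and $\varepsilon>0$. For the cone of Theorem 4.4, the hypervolume of a stable set of $n$ integer points cannot be computed exactly in time $O(n^{m-3-\varepsilon})$, even if $M=O(n)$.*

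*Proof.* In the construction of Section 4.2, let
$$Y:=s(N,C)\cap\bigcap_{\theta\in[K]}(N_\theta+C).$$
Every $(h,g)\in Y$ satisfies $h(\theta)\ge1-\delta$ for all $\theta$. By Lemma 4.3(c), the set $Y$ is empty if $\varphi$ is unsatisfiable.

If $\varphi$ is satisfiable, take $g$ from Lemma 4.1(a). The point $(1-\delta/2,2g)$ lies in $s(N,C)$. Subtracting the point of $N_\theta$ with $\gamma=2g(\theta)$ leaves
$$\big(\delta/2+\Lambda(\tau-\theta)^2,\ 2g-2g(\theta)\big),$$
which lies in $\operatorname{int}(C)$ because $\Lambda>4G$. So $Y$ has an interior point.

Hence $\varphi$ is satisfiable exactly if $\operatorname{vol}(Y)>0$. By inclusion and exclusion,
$$\operatorname{vol}(Y)=-\sum_{J\subseteq[K]}(-1)^{|J|}\operatorname{hv}\Big(N\cup\bigcup_{\theta\in J}N_\theta\Big).$$
The right-hand side involves a constant number of sets. They are stable by Lemma 4.3(a) and have $\Theta(R)$ points each. We scale by $1/\delta$ and conclude as in the proof of Theorem 4.4. □

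## 6. Conclusion

For fixed rational polyhedral cones in dimension $m\ge5$, integer data and nondegenerate weights, the discarding test takes time $\tilde O(n^{m-3})$. Under SETH, no smaller exponent holds for all such cones. The test therefore needs no finite local upper bound set. For $m\ge7$ and under SETH, however, the loss of efficiency relative to the orthant belongs to the problem itself.

The lower bound is conditional, and its cone depends on $\varepsilon$ and has many facets. It does not determine the complexity for a prescribed cone, such as a solvency cone. The constants in the algorithm are large, and we make no claim about its practical performance. Two exponents remain open under SETH. If degenerate weights that are positive on $C\setminus\{0\}$ are allowed, the worst-case exponent of the test lies between $m-3$ and $m-2$. For the hypervolume it lies between $m-3$ and the value $m$ given by the arrangement of all facet hyperplanes.
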